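# Robust Metric Learning Meets Limited Memory: Pass–Space Lower Bounds in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

With squared distances, metric learning from must-links and cannot-links depends on the data only through two covariance matrices. We show that the robust $\ell_{2,q}$ objective ($0<q<2$) has no comparably small summary, and that a few extra passes cannot make up for this. Fix the sample shape $p\times m$, the projected dimension $r<p$, and $q$. Every randomized algorithm that approximates the global optimum within a factor $1\pm\epsilon$, using $T$ passes and $S$ bits of memory, satisfies $TS=\tilde\Omega(\epsilon^{-\alpha^*})$ for an explicit exponent $\alpha^*$. When only memory is charged, one pass attains this bound if $m=1$, $r=1$, or $p-r\le3$. For vector data this settles every rank, and the exponent changes form at $p-r=2q+1$. For $1<q<2$, $m,r\ge2$ and $p-r\ge3$, the 2D problem is strictly harder than the vector problem with the same $p$ and $r$.

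## 1 Introduction

Semi-supervised metric learning looks for a projection that keeps must-link pairs close and cannot-link pairs apart. The paper *Robust Semi-Supervised Metric Learning Meets with High Dimensionality* (Anonymous, n.d.) develops two ideas for this task. It replaces squared distances by $q$-th powers to limit the effect of outliers, and it treats images as $p\times m$ matrices so that only $p\times p$ covariances are needed. For squared distances, the covariances are formed once and the iteration converges superlinearly (Theorem 6.1 there). The robust methods (Algorithms 2 and 4 there) reread all links at every step.

This raises the question of whether a better algorithm could solve the robust problem with a small summary or a few passes. We prove that none can. Put $k=p-r$. For integers $1\le j\le\min\{m,k\}$ and $j\le\rho\le r$, define

$$\Delta=j(k+\rho-j),\qquad \alpha(j,\rho)=\frac{2\Delta}{\Delta+j\rho+2q},\qquad \alpha^*=\max_{j,\rho}\alpha(j,\rho).\tag{1}$$

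Section 2 gives the model and earlier work. Sections 3 and 4 prove the lower and upper bounds. Section 5 draws the consequences for iterative methods, and Section 6 lists examples. For fixed $p,m,r,q$, the contributions are:

- **A lower bound for all parameters.** Reaching a globally $\epsilon$-optimal solution requires passes $\times$ memory $=\tilde\Omega(\epsilon^{-\alpha^*})$.
- **A matching one-pass memory bound when $m=1$, $r=1$, or $k\le3$.** In particular, the optimal exponent for vectors is
$$\max\Big\{\frac{2k}{k+1+2q},\ \frac{2(p-1)}{p+r-1+2q}\Big\}.\tag{2}$$
- **A separation.** If $1<q<2$, $m,r\ge2$ and $k\ge3$, then 2D data need an exponent strictly above (2), although the covariances have the same size.

The two bounds do not meet when $m,r\ge2$ and $k\ge4$.

## 2 Related Work

### 2.1 Robust and 2D Metric Learning

A *link* is the difference $X\in\mathbb R^{p\times m}$ of two paired samples. Let $St(p,r)=\{W\in\mathbb R^{p\times r}:W^TW=I\}$. For cannot-links $\mathcal D$ and must-links $\mathcal S$, the objective is

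$$\lambda^*=\max_{W\in St(p,r)}\frac{F_{\mathcal D}(W)}{F_{\mathcal S}(W)},\qquad F_{\mathcal D}(W)=\sum_{X\in\mathcal D}\|W^TX\|_F^q,\tag{3}$$

where $F_{\mathcal S}$ is defined likewise and assumed positive. This is Eq. (32) of Anonymous (n.d.), and $m=1$ gives the vector problem. Liu et al. (2019) studied the vector ratio with $q=1$.

### 2.2 Connection with Sketches and Coresets

An *$\epsilon$-coreset* is a nonnegatively weighted subset of the links that preserves $F(W)$ within a factor $1\pm\epsilon$ for all $W$. For $m=1$, $F$ sums powers of distances to a $k$-dimensional subspace. Dimension-independent coresets for such sums were given by Sohler & Woodruff (2018) and Lin et al. (2026), among others.

In fixed dimension, the closest results concern the two extreme ranks.

- For $m=r=q=1$, the problem is to approximate zonoids by zonotopes. The exponent $2(p-1)/(p+2)$ is due to Bourgain et al. (1989) and Matoušek (1996), and Siegel (2023) removed the last logarithms.
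- For $m=r=1$ and non-even $q\ge1$, Li et al. (2023) proved that a sketch answering all queries needs $\Omega(\epsilon^{-2(p-1)/(p+2q)})$ bits. They matched this up to logarithms for integer $q$.
- Afshani & Schwiegelshohn (2024) found the coreset exponent $d/(d+1)$ for the geometric median in $\mathbb R^d$. This is the affine analogue of $m=k=q=1$.

Formula (2) agrees with these exponents, and we claim no novelty for coreset sizes at the extreme ranks of vector data. To our knowledge, the sharp exponents at intermediate ranks and the 2D exponents are new. The lower bound is also stronger in kind, even for $r=1$. It allows any number of passes and applies to estimating the single number $\lambda^*$.

The reduction by partial coloring in Section 4.3 follows Matoušek (1996) and Siegel (2023). Normalization by a John ellipsoid and merge-and-reduce are used as in Li et al. (2023). The proof of Lemma 3.2(c) adapts the classical Fourier slice argument for Radon transforms.

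### 2.3 A Computational Framework

An algorithm reads the list of links $T$ times and keeps at most $S$ bits between consecutive links. Computation and random bits are free. It *$\epsilon$-solves* (3) if, with probability at least $2/3$, it returns a number in $(1\pm\epsilon)\lambda^*$. Alternatively, it may return a matrix $W$ with ratio at least $(1-\epsilon)\lambda^*$.

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $p,m,r,q$. A tilde hides polylogarithmic factors. We write $\|\cdot\|$ for the operator norm and $\sigma_i$ for the $i$-th largest singular value. We use three published results.

**Theorem 2.1** (Kalyanasundaram & Schnitger, 1992; Razborov, 1992). *Two parties holding $I_1,I_2\subseteq[N]$ must exchange $\Omega(N)$ bits to decide whether $I_1\cap I_2=\emptyset$ with error at most $1/3$, even with public randomness.*

**Theorem 2.2** (Haussler & Welzl, 1987). *Given a probability measure, a family of measurable sets of bounded VC dimension, and $0<\theta<1$, some set of $O(\theta^{-1}\log(2/\theta))$ points meets every member of measure at least $\theta$.*

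**Theorem 2.3** (Lovett & Meka, 2015). *Let $v_l\in\mathbb R^N$ and $c_l\ge0$ satisfy $\sum_le^{-c_l^2/16}\le N/16$. Then some $x\in[-1,1]^N$ has at least $N/2$ coordinates in $\{\pm1\}$ and satisfies $|\langle x,v_l\rangle|\le c_l\|v_l\|_2$ for all $l$.*

Theorem 2.3 is the limit of the published statement as its rounding tolerance tends to zero.

## 3 Lower Bound for Robust Metric Learning

### 3.1 Problem Formulation

We perturb a uniform distribution of links so that each perturbation raises a narrow peak in the objective. Random signs allow many perturbations to be added while the density stays positive. The optimum then reveals whether $\mathcal D$ and $\mathcal S$ use a common perturbation.

Fix $j,\rho$ as in (1) and let $d=k-j$, so that $\Delta=j\rho+jd$. The links are

$$X(Z,U)=\begin{bmatrix}Z\\U\\I_j\\0\end{bmatrix},\qquad (Z,U)\in\Omega=[-1,k+1]^{\rho\times j}\times[0,1]^{d\times j},$$

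with $r-\rho$ zero rows, padded by $m-j$ zero columns. If $d=0$, the empty blocks and the integrals over them are omitted. Split $W^T=[A,B,C,E]$ to match the row blocks, and put

$$R_W(Z,U)=AZ+BU+C,\qquad f_W=\|R_W\|_F^q,\qquad F_0(W)=\int_\Omega f_W.$$

The matrix $M=[A,B,C]$ satisfies $MM^T=I_r-EE^T$, and $E$ has $r-\rho$ columns. Hence $\sigma_\rho(M)=1$. Multiplying on the right by block triangular matrices with identity diagonal gives, for bounded $Z,U,Y,V$,

$$\sigma_\rho([A,B,R_W(Z,U)])\gtrsim1,\qquad \sigma_\rho([A,AY+B,AV+C])\gtrsim1.\tag{4}$$

**Lemma 3.1.** *For all $W$ and $t>0$, the set $\{\|R_W\|_F\le t\}\cap\Omega$ has volume $O(t^{j\rho})$. Consequently $F_0(W)\asymp1$.*

*Proof.* We may assume that $t$ is below a small constant and that the set is nonempty. Then (4) gives $\sigma_\rho([A,B])\gtrsim1$. Each of the $j$ columns of $\left[\begin{smallmatrix}Z\\U\end{smallmatrix}\right]$ is therefore confined to an interval of length $O(t)$ in $\rho$ orthogonal directions. This proves the volume bound. It follows that $f_W\gtrsim1$ on half of $\Omega$, while $f_W\lesssim1$ on all of $\Omega$. □

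### 3.2 One Perturbation

Choose a nonzero, real, even, smooth function $\zeta_0$ on $\mathbb R^{\rho\times j}$, supported in the ball of radius $1/2$. Define $\zeta$ and $\eta$ by

$$\hat\zeta(\Xi)=\det(\Xi^T\Xi)^p\,\hat\zeta_0(\Xi),\qquad \eta=\zeta*\zeta.$$

Both arise by applying a homogeneous differential operator of order $2jp$ to a smooth function supported in the unit ball. Also $\hat\eta=\hat\zeta^2\ge0$ and $\int\eta=0$. Since $j\le\rho$, the function $\eta$ is nonzero.

For small $h>0$, let $\eta_h(z)=h^{-j\rho}\eta(z/h)$, and define $\zeta_h$ likewise. With convolution taken in $Z$,

$$|f_W*\zeta_h|+|f_W*\eta_h|\lesssim h^q\,(1+\|R_W\|_F/h)^{q-2jp}.\tag{5}$$

Indeed, where $\|R_W\|_F\le2h$, the values being averaged are at most $(3h)^q$. Elsewhere we integrate by parts $2jp$ times. The derivatives of that order of $\|R\|_F^q$ are $O(\|R\|_F^{q-2jp})$.

For $\omega=[Y,V]\in[0,1]^{\rho\times k}$, where $Y$ has $d$ columns and $V$ has $j$, set

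$$\phi_\omega(Z,U)=\eta_h(Z-YU-V),\qquad G_\omega(W)=\int_\Omega f_W\phi_\omega=\int_{[0,1]^{d\times j}}(f_W*\eta_h)(YU+V,U)\,dU.$$

Note that $\int_\Omega\phi_\omega=0$.

**Lemma 3.2.** *The following hold uniformly in $W$ and $\omega\neq\omega'$.*

*(a)* $\max_W|G_\omega(W)|\gtrsim h^q$.

*(b)* $\min\{G_\omega(W)^2,G_{\omega'}(W)^2\}\lesssim h^{2q+1}/\|\omega-\omega'\|_F$.

*(c)* $\int_{[0,1]^{\rho\times k}}G_\omega(W)^2\,d\omega\lesssim h^{2q+\Delta}$.

*Proof.* (a) The equations $AY+B=0$ and $AV+C=0$ say that $W^T$ annihilates $k$ given vectors. Some $W\in St(p,r)$ satisfies them, and (4) then gives $\sigma_\rho(A)\gtrsim1$. For $0<q<2$ we have the standard identity

$$\|R\|_F^q=c\int_{\mathbb R^{r\times j}}(1-\cos\langle R,\Theta\rangle)\,\|\Theta\|_F^{-rj-q}\,d\Theta,\qquad c>0.$$

Therefore

$$h^{-q}G_\omega(W)=\int\eta(z)\|Az\|_F^q\,dz=-c\int\hat\eta(A^T\Theta)\,\|\Theta\|_F^{-rj-q}\,d\Theta.$$

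This is strictly negative because $A^T$ is surjective. It is continuous in $A$, and $A$ lies in a fixed compact set of matrices of rank $\rho$. So it is bounded away from zero.

(b) Let $D_\omega=\|[AY+B,AV+C]\|_F$. If $D_\omega$ is below a small constant, then $\sigma_\rho(A)\gtrsim1$ by (4). Since $\|A(\omega-\omega')\|_F\le D_\omega+D_{\omega'}$, we get

$$\|\omega-\omega'\|_F\lesssim D_\omega+D_{\omega'}.$$

For larger $D_\omega$ this inequality is trivial.

Next, some entry of $R_W(YU+V,U)=(AY+B)U+AV+C$ is an affine function $a(U)$ with a coefficient of size $\gtrsim D_\omega$. We claim $\int|a(U)|^{-1/2}dU\lesssim D_\omega^{-1/2}$. If the constant term exceeds twice the sum of the other coefficients in absolute value, the bound holds pointwise. Otherwise, integrate first in the variable with the largest coefficient. Now (5) gives $|G_\omega(W)|\lesssim h^q(h/D_\omega)^{1/2}$, and (b) follows.

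(c) Let $g=(f_W*\zeta_h)\mathbf 1_\Omega$. By (5) and Lemma 3.1,

$$\|g\|_2^2\lesssim h^{2q}\sum_{l\ge0}2^{2l(q-2jp)}(2^lh)^{j\rho}\lesssim h^{2q+j\rho}.$$

For $\omega$ in the unit cube, $G_\omega(W)=\int(g*\zeta_h)(YU+V,U)\,dU$. The right side is defined for all $V$, and its Fourier transform in $V$ is $\hat\zeta(h\Xi)\,\hat g(\Xi,-Y^T\Xi)$.

Almost every $\Xi$ has rank $j$. For such $\Xi$ and uniform $Y$, the $d$ rows of $Y^T\Xi$ are independent, each with density $O(\det(\Xi^T\Xi)^{-1/2})$. Plancherel's theorem yields

$$\int G_\omega(W)^2d\omega\lesssim\iint\frac{\hat\zeta(h\Xi)^2}{\det(\Xi^T\Xi)^{d/2}}\,|\hat g(\Xi,\Theta)|^2\,d\Xi\,d\Theta\lesssim h^{jd}\|g\|_2^2.$$

The last step holds because $\hat\zeta(\Xi)^2\det(\Xi^T\Xi)^{-d/2}$ is bounded by construction. □

### 3.3 Reduction from Disjointness

Put $L=\log(1/h)$. The functions $f_W$, $F_0$ and $G_\omega$ are uniformly Hölder in $W$, and $\phi_\omega$ is $h^{-O(1)}$-Lipschitz on $\Omega$. Fix nets of $St(p,r)$ and $\Omega$ whose mesh is a sufficiently large power of $h$. They have $h^{-O(1)}$ points, and the signed sums below change by $o(1)$ when a point is moved to the net.

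**Lemma 3.3.** *There are $\omega_1,\dots,\omega_N$ with $N\asymp(hL^3)^{-\Delta}$ such that $\sum_i\phi_{\omega_i}^2\lesssim Lh^{-\Delta-j\rho}$ on the net of $\Omega$. Moreover, every net point $W$ has an index $i(W)$ with*

$$\sum_{i\ne i(W)}G_{\omega_i}(W)^2\lesssim h^{2q}L^{-2}.$$

*Proof.* Let $\tau=hL^3$, and draw $\lfloor c\tau^{-\Delta}\rfloor$ independent uniform points from $[0,1]^{\rho\times k}$. Since $\rho k\ge\Delta$, a given point has a neighbor within $\tau$ with probability $O(c)$. For small $c$, with probability at least $4/5$, half of the points have no such neighbor. Keep these points. By Lemma 3.2(b), for each $W$ all but at most one of them satisfy $h^{-2q}G_\omega(W)^2\le C_0L^{-3}$, where $C_0$ is a constant.

A sum of independent variables in $[0,b]$ exceeds twice its mean plus $bt$ with probability at most $e^{-t}$. We apply this to the original sample at every net point, with $t$ a large multiple of $L$.

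- The variables $\min\{h^{-2q}G_\omega(W)^2,C_0L^{-3}\}$ have total mean $O(L^{-3})$ by Lemma 3.2(c). Their sum is $O(L^{-2})$.
- The variables $\phi_\omega(Z,U)^2$ are $O(h^{-2j\rho})$, and each has mean $O(h^{-j\rho})$. Their sum is $O(Lh^{-\Delta-j\rho})$.

A union bound finishes the proof, since discarding points only decreases these sums. □

**Theorem 3.4.** *Fix $p,m$, $1\le r<p$ and $0<q<2$. If one party holds $\mathcal D$ and another holds $\mathcal S$, every randomized protocol that $\epsilon$-solves (3) exchanges $\tilde\Omega(\epsilon^{-\alpha^*})$ bits. Hence $TS=\tilde\Omega(\epsilon^{-\alpha^*})$.*

*This holds already for $\epsilon^{-O(1)}$ unweighted links with $O(\log(1/\epsilon))$-bit entries and $\max F_{\mathcal S}/\min F_{\mathcal S}=O(1)$.*

*Proof.* Choose real numbers $a_i$ so that $H_i=a_iG_{\omega_i}/(h^qF_0)$ satisfies $\max H_i=\max|H_i|=1$. Lemmas 3.1 and 3.2(a) give $|a_i|\lesssim1$. Set

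$$\gamma=h^{(\Delta+j\rho)/2}L^{-2},\qquad \delta=\gamma h^q,$$

and choose $h$ so that $\delta=10\epsilon$.

Given $I_1,I_2\subseteq[N]$, the parties draw public random signs $\xi_i$. They form the following functions on $\Omega$:

$$\mu_{\mathcal D}=1+\gamma\sum_{i\in I_1}\xi_ia_i\phi_{\omega_i},\qquad \mu_{\mathcal S}=1-\gamma\sum_{i\in I_2}\xi_ia_i\phi_{\omega_i}.$$

Let $u_l=\sum_{i\in I_l}\xi_iH_i$. By Lemma 3.3, Hoeffding's inequality and a union bound, two events hold with probability $1-o(1)$. First, $\mu_{\mathcal D}$ and $\mu_{\mathcal S}$ equal $1+o(1)$ throughout $\Omega$, so they are positive densities of equal mass. Second, at every net point $W$,

$$u_l(W)=\mathbf 1[i(W)\in I_l]\;\xi_{i(W)}H_{i(W)}(W)+O(L^{-1/2}),\qquad l=1,2.\tag{6}$$

The ratio defined by the two densities is

$$\frac{1+\delta u_1}{1-\delta u_2}=1+\delta(u_1+u_2)+O(\delta^2).$$

If $I_1\cap I_2=\emptyset$, then (6) bounds its maximum by $1+(1+o(1))\delta$. Suppose instead that $i\in I_1\cap I_2$ and $\xi_i=1$. At a net point next to a maximizer of $H_i$ we have $H_i=1-o(1)$, which forces $i(W)=i$. The maximum is then at least $1+(2-o(1))\delta$.

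Each party now samples $\lceil\delta^{-3}\rceil$ links from its density and rounds them to $O(L)$ bits. Since $F_0\asymp1$, Hoeffding's inequality and a net show that, with probability $1-o(1)$, the ratio changes by $o(\delta)$ uniformly in $W$. The same estimate gives $\max F_{\mathcal S}/\min F_{\mathcal S}=O(1)$.

An $\epsilon$-approximation of $\lambda^*$ separates the two cases. If the protocol returns a matrix, the parties evaluate its ratio to within $o(\delta)$ with $O(L)$ further bits. They run the protocol for both $\xi$ and $-\xi$, repeating each a constant number of times to reduce the error. This decides disjointness. By Theorem 2.1 the communication is $\Omega(N)$, and $N=\tilde\Omega(\epsilon^{-\alpha(j,\rho)})$. Maximize over $j$ and $\rho$.

Finally, a $T$-pass algorithm gives a protocol with at most $2TS$ bits, by passing its memory between the parties. □

## 4 Upper Bound for Robust Metric Learning

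### 4.1 Problem Formulation

Let $j_0=\min\{m,k\}$ if $r\ge2$, and $j_0=1$ if $r=1$. Put $J=\max_{1\le j\le j_0}j(k-j)$, and define

$$2\beta=\begin{cases}1+\displaystyle\min_{1\le j\le j_0}\frac{2q-j(k-j)}{j(p-j)},&2q\ge J,\\[3mm]\dfrac{2q}{J}+\dfrac1k\Big(1-\dfrac{2q}J\Big),&2q<J,\end{cases}\qquad\qquad\bar\alpha=\frac{2}{1+2\beta}.\tag{7}$$

We construct coresets of size $\tilde O(\epsilon^{-\bar\alpha})$. Let $\mathcal B$ be the Frobenius unit ball of $\mathbb R^{p\times m}$, and let

$$\mathcal M=\{M\in\mathbb R^{r\times p}:I\preceq MM^T\preceq8I\},\qquad \mathcal A_{M,h}=\{X\in\mathcal B:\|MX\|_F\le h\}.$$

The main step is to approximate all the functions $X\mapsto\|MX\|_F^q$ from one small linear space, under an arbitrary measure.

### 4.2 Covering the Links Near a Subspace

Give positive definite matrices the Thompson metric $\inf\{t:e^{-t}\Sigma\preceq\Sigma'\preceq e^t\Sigma\}$. Congruences act transitively by isometries, and closed balls are compact. So a ball of radius $O(1)$ contains $O(1)$ points of any $1$-separated set.

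**Lemma 4.1.** *Let $a\le p$ and $s_1\ge\dots\ge s_a>0$. The positive definite $a\times a$ matrices with ordered eigenvalues $\asymp s_1^2,\dots,s_a^2$ are covered by $O\big(\prod_{j<a}(s_j/s_{j+1})^{j(a-j)}\big)$ balls of radius $O(1)$.*

*Proof.* Let $\Lambda=\operatorname{diag}(s_i)$. For a small constant $c$, let $\mathcal U$ consist of the matrices $e^A$ with $A$ skew-symmetric and $|A_{il}|\le cs_l/s_i$ for $i<l$. Its Haar measure in the orthogonal group is $\gtrsim\prod_{i<l}s_l/s_i$, the reciprocal of the stated product. Since $\Lambda^{-1}A\Lambda$ is bounded, $\|\Lambda^{-1}P^{\pm1}\Lambda\|\lesssim1$ for $P\in\mathcal U$.

Take a maximal family of disjoint translates $P_t\mathcal U$. Every orthogonal $P$ lies in some $P_t\mathcal U\mathcal U^{-1}$, and then $P\Lambda^2P^T$ is within $O(1)$ of $P_t\Lambda^2P_t^T$. □

**Lemma 4.2.** *Assume $r\ge2$ or $m=1$. Let $\mu$ be a probability measure on $\mathcal B$, let $n\ge2$, and let $h\ge n^{-O(1)}$. There is a family of $\tilde O(n)$ subsets of $\mathcal B$ with the following property. Every $M\in\mathcal M$ has a disjoint subfamily on which $\|MX\|_F\lesssim h$, and which covers $\mathcal A_{M,h}$ up to measure $\tilde O(h^{-2q}n^{-2\beta})$.*

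*Proof.* For $h>1$ use the single set $\mathcal B$. For $h\le1$ we give two constructions. Write $K=\ker M$, which has dimension $k$, and let $P_K$ be the orthogonal projection onto it. Every $X\in\mathcal A_{M,h}$ satisfies $\|X-P_KX\|_F\le h$.

*First construction: spans of $k$ columns.* Differences of two sublevel sets of quadratic forms have bounded VC dimension. Apply Theorem 2.2 to this family with $\theta=n^{-1/k}$, obtaining a set $\mathcal N\subseteq\mathcal B$. For each tuple $v_1,\dots,v_k$ of columns of members of $\mathcal N$, allowing zero vectors, define

$$\Sigma=h^2I+\sum_iv_iv_i^T,\qquad Q=\{X\in\mathcal B:\operatorname{tr}(X^T\Sigma^{-1}X)\le m(k+(k+1)^2)\}.$$

There are $\tilde O(n)$ such sets.

Given $M$, consider all columns of members of $\mathcal N\cap\mathcal A_{M,h}$. Choose the $v_i$ among them so that their projections to $K$ form a maximum-volume basis of the span of all these projections, padding with zeros. By Cramer's rule, each such column has the form $v=\sum_it_iv_i+w$ with $|t_i|\le1$ and $\|w\|\le(k+1)h$. Hence $v^T\Sigma^{-1}v\le k+(k+1)^2$.

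Thus $\mathcal N$ misses $\mathcal A_{M,h}\setminus Q$, and the uncovered measure is at most $n^{-1/k}$. On $Q$ we have $\|MX\|_F\lesssim\|M\Sigma^{1/2}\|\lesssim h$.

*Second construction: heavy cells.* Let $\Sigma(X)=XX^T+h^2I$. Take a maximal $1$-separated subset of $\Sigma(\mathcal B)$, and partition $\mathcal B$ into cells by the nearest center. If a cell meets $\mathcal A_{M,h}$, then $\operatorname{tr}(M\Sigma(X)M^T)\lesssim h^2$ on the whole cell, so $\|MX\|_F\lesssim h$ there.

The *type* of a cell is the list $s_1\ge\dots\ge s_p$ of square roots of the eigenvalues of its center, each rounded down to a number $2^lh$. There are $\tilde O(1)$ types. Put $y_j=s_j/s_{j+1}\ge1$, so that $\prod_jy_j\lesssim1/h$.

For $X\in\mathcal A_{M,h}$, the matrix $\Sigma(X)$ is within distance $O(1)$ of

$$\Sigma(P_KX)=\Sigma'\oplus h^2I_{K^\perp},\qquad \Sigma'\succeq h^2I_K.$$

Since $P_KX$ has rank at most $j_0$, only types with $y_j\lesssim1$ for all $j>j_0$ matter. Apply Lemma 4.1 in dimension $p$, and again in dimension $k$ to $\Sigma'$. Such a type has $O(N_y)$ cells in total, of which $O(I_y)$ meet $\mathcal A_{M,h}$, where

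$$N_y=\prod_{j\le j_0}y_j^{\,j(p-j)},\qquad I_y=\prod_{j\le j_0}y_j^{\,j(k-j)}.$$

Keep the $C_1n$ heaviest cells of each type, for a large constant $C_1$. Given $M$, select the kept cells that meet $\mathcal A_{M,h}$. A type with $N_y\le n$ loses nothing. Any other type loses measure $O(I_y/n)$.

*Choosing between them.* If $2q\ge J$, use the second construction. When $N_y>n$, (7) gives

$$h^{2q}I_y\lesssim\prod_{j\le j_0}y_j^{-(2q-j(k-j))}\le N_y^{-(2\beta-1)}\le n^{1-2\beta},$$

as required. If $2q<J$, note that $I_y\lesssim h^{-J}$. Up to logarithms, the better construction loses at most

$$\min\{h^{-J}/n,\ n^{-1/k}\}\le(h^{-J}/n)^{2q/J}(n^{-1/k})^{1-2q/J}=h^{-2q}n^{-2\beta}.\qquad\square$$

**Lemma 4.3.** *For every probability measure $\mu$ on $\mathcal B$ and every $n\ge2$, some linear space $\mathcal V$ of dimension $\tilde O(n)$ is within $L_2(\mu)$-distance $\tilde O(n^{-\beta})$ of every function $X\mapsto\|MX\|_F^q$ with $M\in\mathcal M$.*

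*Proof.* Suppose first that $r\ge2$ or $m=1$. We use

$$\|MX\|_F^q=c_q\int_0^\infty(1-g_t(X))\,t^{q-1}dt,\qquad g_t(X)=e^{-\|MX\|_F^2/t^2}.$$

The range $t<n^{-\beta/q}$ contributes $O(n^{-\beta})$. For $t>1$, a Taylor polynomial in the entries of $X$, of degree $O(\log n)$, approximates $1-g_t$ within $t^{-2}n^{-\beta}$. This error is integrable because $q<2$.

For the remaining $t$, let $h$ be the least power of two above $t\sqrt{\beta\log n}$. There are $O(\log n)$ such values. Let $\mathcal V$ be spanned by the polynomials of degree $O(\log n)$, together with their products with the indicators of all sets that Lemma 4.2 supplies at these scales. Its dimension is $\tilde O(n)$.

Outside $\mathcal A_{M,h}$ we have $g_t\le n^{-\beta}$. On the sets selected for $M$, the exponent of $g_t$ is $O(\log n)$, so a Taylor polynomial of degree $O(\log n)$ has error at most $n^{-\beta}$. On the uncovered part of $\mathcal A_{M,h}$ we use $g_t\le1$. Thus $g_t$ is within $\tilde O(t^{-q}n^{-\beta})$ of $\mathcal V$. Integrating against $t^{q-1}dt$ costs one more logarithm.

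For $r=1$ and general $m$, write $\|MX\|_F^q=c\,\mathbb E_u|MXu|^q$, with $u$ uniform on the unit sphere of $\mathbb R^m$. Apply the case $m=1$ to the law of $Xu$, and average the approximating functions over $u$. Averaging increases neither the dimension nor the $L_2$ error. □

### 4.3 Algorithm to Reduce the Links

**Lemma 4.4.** *For large $N$, any $N$ weighted links can be reweighted so that at least $N/9$ weights vanish and every $F(W)$ changes by a factor $1\pm\tilde O(N^{-1/\bar\alpha})$. The weights are multiplied by $O(\log N)$-bit numbers in $[0,2]$.*

*Proof.* Absorb the weights into the links $X_i$, which we may assume nonzero.

*Normalization.* The function $\psi(w)=(\sum_i\|X_i^Tw\|^q)^{1/q}$ is a quasi-norm on the span of all columns, and it vanishes on the orthogonal complement. By Carathéodory's theorem, its unit ball is within a constant factor of its convex hull. John's theorem gives $\Gamma\succeq0$ with $\psi(w)\asymp\|\Gamma w\|$.

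Put $\pi_i=\|\Gamma^+X_i\|_F^q$. Then $\sum_i\pi_i\le\sum_l\psi(\Gamma^+e_l)^q\lesssim1$. Rescaling $\Gamma$, we obtain

$$X_i=\pi_i^{1/q}\Gamma Y_i,\qquad Y_i\in\mathcal B,\qquad \sum_i\pi_i=1,\qquad F(W)\gtrsim s^q,\quad\text{where } s=\|\Gamma W\|.\tag{8}$$

If $s=0$, every term of $F(W)$ vanishes, so assume $s>0$.

*Reduction to $\mathcal M$.* Rotate so that $\Gamma=\operatorname{diag}(\gamma_l)$. Let $\tau_l$ be $\min\{1,\gamma_l/s\}$ rounded down to a power of two, and let $b_l=\gamma_l/(s\tau_l)$. When $\gamma_l=0$, take $\tau_l=0$ and $b_l=1$. Then $1\le b_l^2\le4(1+\gamma_l^2/s^2)$. Hence

$$M=W^T\operatorname{diag}(b_l)\in\mathcal M,\qquad W^T\Gamma/s=M\operatorname{diag}(\tau_l).$$

For a large constant $C_2$, replacing every $\tau_l<N^{-C_2}$ by zero changes $\|M\operatorname{diag}(\tau_l)Y_i\|_F^q$ by at most $N^{-\beta}$. Only $O(\log^pN)$ vectors $\tau$ remain.

Let $I$ index the $\lfloor N/2\rfloor$ smallest $\pi_i$, so that $\pi_i\le2/N$ on $I$. For each $\tau$, apply Lemma 4.3 to the uniform measure on $(\operatorname{diag}(\tau_l)Y_i)_{i\in I}$, with $n$ equal to $N$ divided by a large power of $\log N$. View the resulting spaces inside $\mathbb R^I$, add them, and multiply coordinate $i$ by $\pi_i$. This gives a space $\mathcal V$ of dimension at most $|I|/32$. Every vector

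$$z_W=\big(s^{-q}\|W^TX_i\|_F^q\big)_{i\in I}$$

is within Euclidean distance $\tilde O(N^{-1/2-\beta})=\tilde O(N^{-1/\bar\alpha})$ of $\mathcal V$.

*Partial coloring.* As a vector in $\ell_1$, $z_W$ is a Hölder function of the norm-one matrix $W^T\Gamma/s$. So these vectors have an $\ell_1$-net of mesh $N^{-1/\bar\alpha}$ and size $N^{O(1)}$. Apply Theorem 2.3 with threshold $0$ for a basis of $\mathcal V$, and threshold $O(\sqrt{\log N})$ for the components of the net vectors orthogonal to $\mathcal V$. The resulting $x$ satisfies $|\langle x,z_W\rangle|=\tilde O(N^{-1/\bar\alpha})$ for all $W$.

After possibly negating $x$, at least $|I|/4$ coordinates equal $-1$. Multiply weight $i\in I$ by $1+x_i$. By (8), the relative error is as claimed. Rounding $x$ to $O(\log N)$ bits adds relative error at most $N^{-1/\bar\alpha}$. □

**Theorem 4.5.** *Fix $p,m$, $1\le r<p$ and $0<q<2$. Every finite weighted set of links has an $\epsilon$-coreset of size $\epsilon^{-\bar\alpha}\log^{O(1)}(1/\epsilon)$. For $n$ links with $b$-bit entries, one pass and $\epsilon^{-\bar\alpha}(b+\log(n/\epsilon))^{O(1)}$ bits suffice to $\epsilon$-solve (3).*

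*Proof.* Apply Lemma 4.4 until the size falls below the stated bound. The sizes decrease geometrically, so the total error is dominated by the last step.

For the stream, use merge-and-reduce (Bentley & Saxe, 1980) on $\mathcal D$ and $\mathcal S$ separately. Keep at most one coreset on each of $O(\log n)$ levels. Whenever a level holds two, merge and reduce them with accuracy $c\epsilon/\log n$ for a small constant $c$. Each weight undergoes $O(\log n)$ multiplications, so it has $O(\log^2n)$ bits. The final summaries preserve the ratio for all $W$, and we maximize it on them. □

## 5 Convergence Analysis

For $q=2$, one pass and $O(b+\log n)$ bits record the covariances of fixed-point data exactly. The next theorem gives the corresponding cost for $q<2$.

**Theorem 5.1.** *Fix $p,m$, $1\le r<p$ and $0<q<2$, and consider inputs of the size in Theorem 3.4.*

*(a) Every algorithm with polylogarithmic memory needs $\tilde\Omega(\epsilon^{-\alpha^*})$ passes to $\epsilon$-solve (3).*

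*(b) If $m=1$, $r=1$, or $k\le3$, the least possible $TS$ and the worst-case coreset size are both $\tilde\Theta(\epsilon^{-\alpha^*})$. For $m=1$, the exponent is (2).*

*(c) If $1<q<2$, $m,r\ge2$ and $k\ge3$, then $\alpha^*$ is strictly larger than (2).*

*Proof.* Part (a) is immediate from Theorem 3.4. For the rest, rewrite (1) as

$$\frac1{\alpha(j,\rho)}=1+\frac{2q-j(k-j)}{2j(k+\rho-j)}.\tag{9}$$

(b) In each listed case $J=k-1$. If $2q<J$, then (7) gives $\bar\alpha=\alpha(1,1)$. If $2q\ge J$, it gives $\bar\alpha=\alpha(j,r)$ for a minimizing $j$, provided $j\le r$. The only possible exception is $j=k=3$, $r=2$, where $j=2$ gives a smaller value in (7). Thus $\bar\alpha\le\alpha^*$, and Theorems 3.4 and 4.5 match.

For coresets, take a hard instance with $n$ cannot-links. Here $F_{\mathcal D}\asymp n$, and each link contributes at least $1$ for some $W$. So every coreset weight is $O(n)$ and can be rounded to $O(\log(1/\epsilon))$ bits. Sending the coreset $O(\epsilon)$-solves (3), and Theorem 3.4 bounds its size from below.

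For $m=1$, (9) shows that the maximum is at $\rho=1$ if $k\ge2q+1$, and at $\rho=r$ otherwise. This is (2).

(c) If $k\ge4$, then $\alpha(2,2)=2k/(k+2+q)$ exceeds both $1$ and $\alpha(1,1)$. By (9), the value (2) either equals $\alpha(1,1)$ or is at most $1$. If $k=3$, then (2) equals $\alpha(1,r)$, and (9) gives $\alpha(2,r)>\alpha(1,r)$. □

An evaluation of the objective, its gradient, or the reweighted covariances takes one pass. Part (a) therefore covers every method that uses these operations and keeps a bounded number of matrices at polylogarithmic precision, including any variant with restarts or line searches. No such method reaches global accuracy $\epsilon$ in $\log^{O(1)}(n/\epsilon)$ evaluations on all inputs.

The hard instance depends on $\epsilon$. The theorem does not exclude fast asymptotic convergence on one fixed instance, and it does not concern finding stationary points.

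## 6 Examples

Table 1 evaluates (1) and (7). For vectors with $q=1$, the exponent passes through $1$ when three dimensions are discarded. Once $k\ge3$, it equals $2k/(k+3)$ regardless of $p$.

Table 1: Exponents of $1/\epsilon$.

| $p$ | $r$ | $m$ | $q$ | Lower bound $\alpha^*$ | Upper bound $\bar\alpha$ |
|---|---|---|---|---|---|
| 10 | 1 | any | 1 | 3/2 | 3/2 |
| 10 | 5 | 1 | 1 | 5/4 | 5/4 |
| 10 | 7 | any | 1 | 1 | 1 |
| 10 | 8 | any | 1 | 18/19 | 18/19 |
| 5 | 2 | 1 | 3/2 | 8/9 | 8/9 |
| 5 | 2 | $\ge2$ | 3/2 | 12/13 | 12/13 |
| 10 | 5 | $\ge2$ | 1 | 5/4 | 15/11 |

## 7 Conclusion

In every fixed dimension, replacing squared distances by $q$-th powers with $0<q<2$ raises the pass–memory cost of global optimization from logarithmic to polynomial in $1/\epsilon$. We determined the exponent for vector data at every rank, and for 2D data when $r=1$ or $p-r\le3$. For the remaining 2D cases it lies between $\alpha^*$ and $\bar\alpha<2$, and its exact value is open.

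## References

Peyman Afshani and Chris Schwiegelshohn. Optimal coresets for low-dimensional geometric median. In *ICML*, PMLR 235, pp. 262–270, 2024.

Anonymous. Robust semi-supervised metric learning meets with high dimensionality. Manuscript under double-blind review, n.d.

Jon L. Bentley and James B. Saxe. Decomposable searching problems I: Static-to-dynamic transformation. *Journal of Algorithms*, 1(4):301–358, 1980.

Jean Bourgain, Joram Lindenstrauss, and Vitali Milman. Approximation of zonoids by zonotopes. *Acta Mathematica*, 162:73–141, 1989.

David Haussler and Emo Welzl. ε-nets and simplex range queries. *Discrete & Computational Geometry*, 2:127–151, 1987.

Bala Kalyanasundaram and Georg Schnitger. The probabilistic communication complexity of set intersection. *SIAM Journal on Discrete Mathematics*, 5(4):545–557, 1992.

Yi Li, Honghao Lin, and David P. Woodruff. The $\ell_p$-subspace sketch problem in small dimensions with applications to support vector machines. In *SODA*, 2023. arXiv:2211.07132.

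Honghao Lin, Vahab Mirrokni, and David P. Woodruff. Nearly optimal strong coresets for $\ell_p$ subspace approximation. arXiv:2608.26047, 2026.

Kai Liu, Lodewijk Brand, Hua Wang, and Feiping Nie. Learning robust distance metric with side information via ratio minimization of orthogonally constrained $\ell_{21}$-norm distances. In *IJCAI*, 2019.

Shachar Lovett and Raghu Meka. Constructive discrepancy minimization by walking on the edges. *SIAM Journal on Computing*, 44(5):1573–1582, 2015.

Jiří Matoušek. Improved upper bounds for approximation by zonotopes. *Acta Mathematica*, 177:55–73, 1996.

Alexander A. Razborov. On the distributional complexity of disjointness. *Theoretical Computer Science*, 106(2):385–390, 1992.

Jonathan W. Siegel. Optimal approximation of zonoids and uniform approximation by shallow neural networks. arXiv:2307.15285, 2023.

Christian Sohler and David P. Woodruff. Strong coresets for k-median and subspace approximation: Goodbye dimension. In *FOCS*, 2018. arXiv:1809.02961.
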